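# Fixed Points of Bayesian Rate Estimation with Jumps and Anomalous Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the high-rate scaling limit of the posterior of a time-dependent Poisson rate whose logarithm is drawn from a prior with jumps, memory, or both. The prior is a Lévy process plus an independent self-similar process with stationary ergodic increments and square-integrable supremum. Whenever the rescaled components converge, the rescaled posterior converges to the posterior of their limit observed in white noise on the whole line. For Lévy priors other than compound Poisson processes with drift, a limit at the natural scale exists exactly in the small-time domains of attraction of the stable laws, of index $0<a\le2$. Fractional Brownian priors give a Gaussian limit with explicit variance for every Hurst index. For $a<2$ the limiting error has a power tail of exponent $2+a$. The proof is non-perturbative. It shows that all distant data together are worth no more than an arbitrarily small increase of the nearby exposure.

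---

How accurately a fluctuating rate can be recovered from the events it generates is a basic question in neural coding and chemical sensing. Bayesian field theory treats the posterior of the rate as a Gibbs measure [1]. For a Brownian log-rate it predicts a variance proportional to the inverse square root of the rate [1,2].

Auconi, Codello, Burioni and Caldarelli [3] expanded this posterior around a local Gaussian regime. They remark that priors with jumps or anomalous diffusion should belong to other fixed points, outside the reach of their expansion. With jumps there is no Gaussian theory to expand around, and with memory the action is not local.

Existing rigorous theory does not supply these limits. Contraction theorems for Poisson intensities [4] give rates, but not the local posterior law. Equivalence with white noise on Hölder classes requires smoothness above $1/2$ [5]. Classical change-point theory concerns finitely many jumps [6]. For Lévy signals, there is work on Bayesian denoising algorithms [7] and on coding complexity [8].

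In this paper we construct the fixed points and prove convergence to them. The main difficulty is that the recording contains a diverging number of correlation times, so distant data might influence the local posterior. We rule this out with an entropy argument that needs neither convexity nor the Markov property. It builds on two known ideas: the use of relative entropy and observability in filter stability [9], and perturbation by weak side information [10].

## The rate estimation problem

We observe on $[0,T]$ a Poisson spike train $D$ of rate $ne^{s_t}$, and let the exposure $n$ tend to infinity. The prior is

$$s_t=\zeta+X_t,\qquad X=Z+G,\qquad t\in\mathbb R, \tag{1}$$

with three independent ingredients.

- The level $\zeta$ has an everywhere positive density.
- $Z$ is a two-sided Lévy process with $Z_0=0$, Gaussian coefficient $\sigma^2$ and Lévy measure $\mu$. No moments are assumed.
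- $G$ is càdlàg and self-similar of index $H\in(0,1)$. It has stationary ergodic increments, and $\mathbb E\sup_{[0,1]}G^2<\infty$. Fractional Brownian motion is an example, but $G$ need not be Gaussian.

Either $Z$ or $G$ may vanish. Throughout, the true path is drawn from the prior. If $\tilde s$ is a posterior sample, then

$$(\tilde s,D)\overset{d}{=}(s,D). \tag{2}$$

## Scaling relation

A window of length $\tau$ resolves the log-rate to accuracy of order $\epsilon$ when

$$n\epsilon^2\tau=1. \tag{3}$$

We ask that the prior have a limit on these scales.

**Assumption (S).** Along a sequence $n\to\infty$ there are $\epsilon,\tau\to0$ obeying (3), and constants $\beta=\beta_n$, such that $(Z_\tau-\beta)/\epsilon$ converges in law. If $G\ne0$, also $\tau^H/\epsilon\to c\in[0,\infty)$.

Necessarily $\beta\to0$. For Lévy processes, convergence at one time implies functional convergence [11]. Hence, in the Skorokhod space of paths on $\mathbb R$,

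$$X^{n,t}_u\equiv\frac{s_{t+\tau u}-s_t-\beta u}{\epsilon}\ \Longrightarrow\ X^*_u=Z^*_u+cG_u, \tag{4}$$

where $Z^*$ is a Lévy process independent of $G$.

Fix $t\in(0,T)$. The *rescaled posterior* $\Pi_n$ is the conditional law, given $(s,D)$, of the path

$$x_u=(\tilde s_{t+\tau u}-s_t-\beta u)/\epsilon .$$

It is a random probability measure on Skorokhod space, and $\epsilon x_0=\tilde s_t-s_t$.

## The white-noise regime

For $\gamma>0$, let $dY=X^*du+\gamma^{-1/2}dW$, with $W$ an independent Brownian motion. Give the level a flat prior. The posterior based on $[-L,L]$, $L\ge1$, is

$$\Pi^\gamma_L(F)\propto\int dz\,\mathbb E'\Big[F(x)\exp\Big(\gamma\int_{-L}^Lx\,dY-\frac\gamma2\int_{-L}^Lx^2du\Big)\Big], \tag{5}$$

where $x$ is $z$ plus an independent copy of $X^*$, and $\mathbb E'$ averages over that copy.

Pitman's invariance argument [12] removes the improper prior. Put $\bar Y=Y_1-Y_0$ and $dY^\circ=dY-\bar Y du$. Under a flat level, $\bar Y$ is flat and independent of $(X^*,W)$. Thus $\Pi_L^\gamma$ is the conditional law of $X^*-\bar Y$ given $Y^\circ|_{[-L,L]}$, shifted back by $\bar Y$. By martingale convergence, the weak limit

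$$\Pi^\gamma=\lim_{L\to\infty}\Pi^\gamma_L$$

exists almost surely.

**Theorem 1.** *For the prior (1), under (S) and for every $t\in(0,T)$,*

$$(s_t,\Pi_n)\Longrightarrow(s_t,\Pi^\gamma),\qquad\gamma=e^{s_t},$$

*where $(X^*,W)$ is independent of $s_t$. The same holds for any prior that has a density, depending on $s|_{[0,T]}$, with respect to (1). It also holds if the posterior is computed with a flat prior on $\zeta$, as in [3].*

## The fixed points

Take first $G=0$. The natural scales are set by Pruitt's function [13]:

$$\Lambda(\rho)=\frac{\sigma^2}{\rho^2}+\int\min\Big(1,\frac{y^2}{\rho^2}\Big)\mu(dy),\qquad n\epsilon^2=\Lambda(\epsilon)=\frac1\tau. \tag{6}$$

**Theorem 2.** *Let $G=0$, and suppose that $Z$ is not a compound Poisson process with drift. With the scales (6), $\Pi_n$ converges in law for some centering, as $n\to\infty$ through the reals, if and only if one of the following holds.*

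*(i) $\rho^2\Lambda(\rho)$ is slowly varying at $0$. Then $X^*$ is standard Brownian motion up to drift, and we set $a=2$.*

*(ii) $\sigma=0$, the tail $\mu(|y|>\rho)$ is regularly varying at $0$ with index $-a\in(-2,0)$, and $\mu(y>\rho)/\mu(|y|>\rho)$ converges. Then $X^*$ is $a$-stable.*

Call the convergent cases (L), and set $H=1/a$ there. Call (F) the case $Z=0$, in which $\epsilon=\tau^H=n^{-H/(2H+1)}$. If both components are present and $Z$ satisfies (i) or (ii), Theorem 1 selects $G$ when its index is below $1/a$, and $Z^*$ when it is above.

Let $\chi$ have the law of $x_0$ under $\mathbb E\Pi^1$. For fixed $B>0$, define the truncated error moments

$$m_q(n)=\mathbb E\big[\min(1,|\tilde s_t-s_t|)^q;\ |s_t|\le B\big].$$

**Theorem 3.** *(a) Let $0<q<2+a$ in case (L), or $0<q<2+4H$ in case (F). Then $\mathbb E|\chi|^q<\infty$ and*

$$\epsilon^{-q}m_q(n)\to\mathbb E|\chi|^q\ \mathbb E\big[e^{-qHs_t/(2H+1)};\ |s_t|\le B\big]. \tag{7}$$

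*(b) Let $X$ be fractional Brownian motion with $\mathbb EX_1^2=\sigma^2$ and $0<H<1$. The limiting posterior of $s_t$ is Gaussian. In the original units, with $\alpha=ne^{s_t}$, its variance is*

$$\nu=\frac{[\sigma^2\,\Gamma(2H+1)\sin\pi H]^{1/(2H+1)}}{(2H+1)\sin\frac{\pi}{2H+1}}\ \alpha^{-2H/(2H+1)}. \tag{8}$$

*For every Lévy prior with $\sigma>0$, whatever its jumps, the same holds with $\nu=\sigma/(2\sqrt\alpha)$.*

*(c) In case (L) with $a<2$, we have $\mathbb P(|\chi|\ge z)=z^{-(2+a)+o(1)}$ as $z\to\infty$, and $\mathbb E|\chi|^{2+a}=\infty$. For every $q>0$,*

$$m_q(n)=n^{-\min\{q/(2+a),\,1\}+o(1)}. \tag{9}$$

Part (b) establishes the local linear regime of [3] and shows that it survives arbitrary added Lévy jumps.

Without a Brownian component the behavior changes. At a stable fixed point with $a<2$, the mean posterior variance $\frac12\mathbb E\chi^2$ is finite although the signal has infinite variance. The posterior cannot be a Gaussian of deterministic width, since $\chi$ would then be Gaussian. The kink in (9) comes from jumps whose timing is uncertain. It resembles the bifractal scaling produced by shocks in Burgers turbulence [14].

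## Locality of the posterior

Until the end of the proof of Theorem 1, let $\zeta$ have density $p(z)=\frac12e^{-|z|}$. Appendix A proves three facts about finite windows.

**(W1)** There is an estimator $\hat s_t$, using only the spikes in $[t,t+\tau]$, such that $(\hat s_t-s_t)/\epsilon$ is tight, uniformly for $t$ in bounded sets.

**(W2)** The random measures $\Pi_n$ are tight.

**(W3)** Let $D^\lambda_{t,L}$ be a spike train of rate $\lambda ne^s$ on $[t-L\tau,t+L\tau]$. Its rescaled posterior converges in law to $\Pi_L^{\lambda\gamma}$, jointly with any fixed finite family of random variables determined by $s$. In the limit, $(X^*,W)$ is independent of that family.

Fix a continuous real function $\phi$ supported in $[-R,R]$, with $R\ge1$. For any observations $\mathcal O$, put

$$U_t=\exp\Big(\frac i\epsilon\int\phi(u)s_{t+\tau u}\,du\Big),\qquad Q_t(\mathcal O)=\mathbb E\big|\mathbb E[U_t\mid\mathcal O]\big|^2 .$$

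The least mean-square error in estimating $U_t$ is $1-Q_t$. So $Q_t$ increases with the observations, and it changes by at most $4d$ if the law of $(U_t,\mathcal O)$ changes by $d$ in total variation.

Let $\bar D$ be a spike train of rate $ne^s$ on $[0,T+1]$.

**Proposition.** *For every $\delta\in(0,1]$ and $\theta>0$ there is $L$ such that*

$$\limsup_n\int_0^{T+1}\big[Q_t(\bar D)-Q_t(D^{1+\delta}_{t,L})\big]dt\le\theta. \tag{10}$$

*Proof.* We use parameters $\ell,K_0,K,\eta,L$, to be chosen in that order. Here $\ell$ is an integer, $0<\eta<1$, and $L$ is a multiple of $\ell$. Constants $C$ depend on none of them, nor on $n$.

Starting at time $0$, cover $[0,T+1]$ by $N$ blocks $[T_b,T_{b+1}]$, where $T_b=bL\tau$. Divide each block into cells of length $\ell\tau$.

In this proof, $D$ and $D'$ are conditionally independent trains of rates $ne^{\min(s,K)}$ and $\delta ne^{\min(s,K)}$. They can be coupled to agree with the uncapped trains outside the event

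$$\Omega=\Big\{\sup_{[-1,T+3]}s>K\Big\}.$$

At the block boundaries, introduce noisy markers

$$M_b=k_b+\xi_b,\qquad k_b=\lfloor s_{T_b}/(\eta\epsilon)\rfloor,$$

where the $\xi_b$ are independent and uniform on $\{1,\dots,L\}$. Let $P$ be the joint law of the markers and both trains on the blocks. Define the redundancy

$$\mathcal R=\mathrm{KL}\Big(P\ \Big\|\ P_{M_0}\otimes\prod_bP_{D_b,D'_b,M_{b+1}\mid M_b}\Big). \tag{11}$$

By the chain rule, $\mathcal R$ is the minimum of $\mathrm{KL}(P\|P')$ over all laws $P'$ under which $(D_b,D_b',M_{b+1})$ depends on the past only through $M_b$.

*Step 1: the redundancy per unit length is small.* Choose $\Delta$ with $1/\Delta$ an integer and $\Delta^H\le\eta$. With $\omega$ independent and uniform on $[0,1]$, set

$$g_i=\lfloor G_{i\Delta\tau}/(\eta\tau^H)+\omega\rfloor .$$

For each $i$, the fractional part of the argument is uniform and independent of $G$. The differences $g_{i+1}-g_i$ are therefore stationary. They have finite variance, hence finite entropy. By self-similarity, their law does not depend on $n$.

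Let $\mathcal S_m$ be the entropy of $m/\Delta$ consecutive differences. Subadditivity gives

$$N\mathcal S_L-\mathcal S_{NL}\le N\big(\mathcal S_L-L\inf_m\mathcal S_m/m\big)=N\,o(L), \tag{12}$$

where $o(L)$ depends on $\eta$ but not on $n$.

Let $A_b$ consist of the increments of $Z$ and of $g$ in block $b$. On that block, define

$$\bar s_v=\eta\epsilon k_b+Z_v-Z_{T_b}+\eta\tau^H\big(g_{\lfloor v/(\Delta\tau)\rfloor}-g_{bL/\Delta}\big).$$

This is a function of $(k_b,A_b)$, and $\mathbb E(s_v-\bar s_v)^2\le C\eta^2\epsilon^2$. At $v=T_{b+1}$ the error is at most $C\eta\epsilon$ deterministically. Hence $(k_b,A_b)$ confines $M_{b+1}$ to at most $L+C$ values.

Build a comparison law as follows. Draw $M_0$ from its true law. Given $M_b$:

1. draw $k_b$ uniformly among its $L$ possible values;
2. draw $A_b$ independently from its marginal;
3. draw $D_b,D'_b$ with $\bar s$ in place of $s$;
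4. draw $M_{b+1}$ uniformly among its possible values.

The resulting law of markers and trains is an admissible $P'$. By data processing, $\mathcal R$ is at most the divergence between the laws that also include $k$ and $A$. We split that divergence by the chain rule.

- The variables $(M_0,A)$ contribute (12). Indeed $M_0$ is independent of $A$, and the increments of $Z$ are independent of one another and of $g$.
- The remaining discrete variables contribute at most $N\ln[L(L+C)]$.
- For $v,w\le K$, the Poisson divergence between rates $e^v$ and $e^w$ is $\int_w^v(y-w)e^ydy\le e^K(v-w)^2/2$. By convexity and (3), the trains contribute at most $Ce^K\eta^2NL$.

Therefore

$$\mathcal R\le NL\,\big[Ce^K\eta^2+o_L(1)\big]. \tag{13}$$

*Step 2: distant data hardly help to predict fresh spikes.* Order the cells by time. Let $\mathcal A_j$ contain all markers, all of $D$, and $D'$ in the cells before $j$. Let $\mathcal B_j$ be the part of $\mathcal A_j$ belonging to the block of cell $j$, including both of its markers. Write $D'_{(j)}$ for $D'$ in cell $j$.

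Apply the chain rule to (11), revealing first $(M,D)$ and then $D'$ cell by cell. Under the second law in (11), the conditional law of $D'_{(j)}$ given $\mathcal A_j$ is $P_{D'_{(j)}\mid\mathcal B_j}$. Thus

$$\sum_jI_j\le\mathcal R,\qquad I_j=\mathbb E\,\mathrm{KL}\big(P_{D'_{(j)}\mid\mathcal A_j}\,\big\|\,P_{D'_{(j)}\mid\mathcal B_j}\big).$$

There are $NL/\ell$ cells. By (13), the average of the $I_j$ is at most $\ell\,[Ce^K\eta^2+o_L(1)]$.

*Step 3: fresh spikes determine the local posterior.* Let $t$ lie in cell $j$, at distance at least $R\tau$ from its ends. Then $\hat s_t$ is $\mathcal B_j$-measurable. In the rescaled time $u$, put

$$\psi(u)=\frac\epsilon\delta\,\phi(u)e^{-\hat s_t-\beta u},\qquad\vartheta=\frac1\epsilon\int\phi(u)(\hat s_t+\beta u-1)\,du,$$

$$V=\mathbf 1\{\hat s_t\ge-K_0\}\exp\Big(i\int\psi\,dD'+i\vartheta+\frac{e^{-\hat s_t}}{2\delta}\int\phi^2\Big).$$

The variable $V$ is a function of $(\mathcal B_j,D'_{(j)})$, and

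$$|V|\le J\equiv\exp\big(e^{K_0}\|\phi\|_2^2/2\delta\big).$$

Write $s_{t+\tau u}=\hat s_t+\beta u+\epsilon w_u$. Outside $\Omega$, $\sup_{|u|\le R}|w_u|$ is tight by (4) and (W1). If also $\hat s_t\ge-K_0$, the logarithm of the conditional Poisson characteristic functional is

$$\frac{\delta}{\epsilon^2}\int(e^{i\psi}-1)e^{s_{t+\tau u}}du=\frac i\epsilon\int\phi+i\int\phi w-\frac{e^{-\hat s_t}}{2\delta}\int\phi^2+o_P(1).$$

On this event, therefore, $\mathbb E[V\mid s,\mathcal A_j]=U_t+o_P(1)$. Uniformly in $t$,

$$\big\|U_t-\mathbb E[V\mid s,\mathcal A_j]\big\|_2^2\le\kappa+o(1),$$

where

$$\kappa=\mathbb P\Big(\inf_{[0,T+1]}s<1-K_0\Big)+(1+J)^2\,\mathbb P(\Omega).$$

Pinsker's inequality gives

$$\big\|\mathbb E[V\mid\mathcal A_j]-\mathbb E[V\mid\mathcal B_j]\big\|_2^2\le2J^2I_j .$$

The difference of two nested conditional expectations is an orthogonal projection. Hence

$$Q_t(\mathcal A_j)-Q_t(\mathcal B_j)\le2\kappa+4J^2I_j+o(1). \tag{14}$$

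*Step 4: removing the cap and the markers.* Removing the cap changes each $Q_t$ by at most $4\mathbb P(\Omega)$. In $\mathcal B_j$, next replace each of the two markers by $\lfloor\hat s_{T_b}/(\eta\epsilon)\rfloor+\xi_b$. In total variation, each replacement costs at most

$$\mathbb E\min\Big(1,\ \frac{1+|\hat s_{T_b}-s_{T_b}|/(\eta\epsilon)}{L}\Big).$$

By (W1), this vanishes as $n\to\infty$ and then $L\to\infty$. The modified observations can be generated from $D^{1+\delta}_{t,L+1}$ by thinning and independent randomization. On the other side, the uncapped $\mathcal A_j$ contains $\bar D$.

Integrate (14) over $t$, allowing for the excluded times near cell ends. The left side of (10), with $L+1$ in place of $L$, is at most

$$C\big[R/\ell+\kappa+J^2\ell e^K\eta^2\big]+o_L(1).$$

Choose $\ell$ and $K_0$ large, which fixes $J$. Then choose $K$ large, $\eta$ small, and finally $L$ large. ∎

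## Passage to the limit

We now prove Theorem 1. Put

$$Q^*_L(\gamma)=\mathbb E\big|\Pi_L^\gamma(e^{i\int\phi x})\big|^2 .$$

By martingale convergence, this increases with $L$ to the corresponding quantity $Q^*(\gamma)$ for $\Pi^\gamma$. It also increases with $\gamma$. Indeed $1-Q_L^*$ is the least mean-square error among shift-equivariant estimators, and adding noise preserves equivariance.

Set $\bar Q(t)=\mathbb EQ^*(e^{s_t})$. The Proposition and (W3) give

$$\limsup_n\int_0^{T+1}Q_t(\bar D)\,dt\le\int_0^{T+1}\mathbb EQ^*\big((1+\delta)e^{s_t}\big)\,dt .$$

A monotone function has countably many discontinuities, and $s_t$ has a density. So the right side tends to $\int\bar Q$ as $\delta\to0$.

Conversely, discarding the data outside a window gives $\liminf_nQ_t(\bar D)\ge\bar Q(t)$ at every interior $t$. Therefore $Q_t(\bar D)\to\bar Q(t)$ in $L^1(dt)$.

Return to the fixed time $t$ and the original train $D$ on $[0,T]$. By stationarity of increments, the laws of $s|_{[0,T]}$ and $s_{v+\cdot}|_{[0,T]}$ differ in total variation by at most $\frac12\mathbb E\|p(\cdot-X_v)-p\|_1$. This tends to zero with $v$. Thus $\bar Q$ is continuous and, uniformly in $n$,

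$$Q_t(D)\le Q_{t+v}(\bar D)+o_v(1),\qquad 0\le v\le1.$$

Averaging over small $v$ gives $\limsup_nQ_t(D)\le\bar Q(t)$.

Let $\Pi_{n,L}$ be the rescaled posterior given the restriction $D^1_{t,L}$ of $D$. Then

$$\mathbb E\big|\Pi_n(e^{i\int\phi x})-\Pi_{n,L}(e^{i\int\phi x})\big|^2=Q_t(D)-Q_t(D^1_{t,L}).$$

The right side vanishes as $n\to\infty$ and then $L\to\infty$. With (W3), this gives joint convergence of finitely many characteristic functionals. Countably many of them determine a law on Skorokhod space. So (W2) proves the theorem for the density $p$, jointly with any fixed function of $s$.

Other priors follow by merging of opinions [15]. Let a prior have density $h(s|_{[0,T]})$ with respect to this one. Couple the trains increasingly in $n$. The path on $[0,T]$ is recovered in the limit, so $h_n=\mathbb E[h\mid D]\to h$ in $L^1$. Under the new prior, the expected total variation distance between the two posteriors is $\frac12\mathbb E|h-h_n|\to0$. Joint convergence with $h$ then transfers the limit law.

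For the flat prior, take $h=1/p(\zeta)$. Integrating out $\zeta$ shows that $h_n$ is almost surely finite once a spike has occurred. The same martingale argument applies on each event $\{h_{n_0}\le m\}$, and these events exhaust the probability space. ∎

## Discussion

For the priors (1) under (S), the discreteness of the spikes and the exponential link both disappear at the resolution scale. The limiting posterior depends only on the small-scale limit of the prior and on the local rate. The Brownian regime of [3] is one member of a family that also contains the fractional Gaussian and the stable fixed points.

The results concern paths drawn from the prior, and Theorem 1 gives no rate of convergence. We have no closed form for $\mathbb E\chi^2$ when $a<2$. For a general non-Gaussian $G$ we prove that it is finite, but not that it is positive. Lévy measures with slowly varying tails, such as that of the gamma process, fall outside (i) and (ii) when $\sigma=0$, and need a different description.

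The constants in (7) and the convergence in Theorem 1 provide the leading order around which corrections like those of [3] could be developed at the new fixed points.

## Appendix A: Finite windows

**Asymptotic independence.** We first show that (4) holds jointly with any fixed function of $s$, with an independent limit. By independence of $\zeta,Z,G$, it suffices to treat $Z$ and $G$ separately.

Let $F$ be a bounded function of one of them. Let $f_{n,v}$ be a bounded continuous local function of its rescaled increments at time $v$, where $G$ is normalized by $\tau^H$. If $\Theta_v$ shifts increments, then

$$\mathrm{Cov}(F,f_{n,t})=\mathrm{Cov}(F\circ\Theta_v,f_{n,t+v}).$$

Stochastic continuity gives $F\circ\Theta_v\to F$ in $L^2$ as $v\to0$. For fixed $v_0$, the average of $f_{n,t+v}$ over $v\in[0,v_0]$ has vanishing variance. For $Z$ this follows from independence of increments. For $G$ it follows from self-similarity and the mean ergodic theorem. Averaging the identity shows that the covariance tends to zero, as required.

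**Proof of (W1) and (W2).** Take

$$\hat s_t=\ln\frac{1+D[t,t+\tau]}{n\tau\int_0^1e^{\beta u}du}.$$

Given $s$, the count is Poisson with mean $\epsilon^{-2}e^{s_t}\int_0^1e^{\beta u+\epsilon X_u^{n,t}}du$. Its relative fluctuation is $O_P(\epsilon)$, and (W1) follows from (4).

By (2), $(\tilde s_t-\hat s_t)/\epsilon$ is tight as well, and $x-x_0$ has the law of $X^{n,t}$. The mean measures $\mathbb E\Pi_n$ are therefore tight, which gives (W2). The same argument applies to the window posteriors.

**Proof of (W3).** Let $X'$ be an independent copy of $X$, with rescaled increments $X'^{\,n,t}$, and put $x=z+X'^{\,n,t}$. The window posterior is $\mathcal Z_n(F)/\mathcal Z_n(1)$, where

$$\mathcal Z_n(F)=\int dz\,\mathbb E'\big[F(x)\,e^{\mathcal L_n(x)}\,p(s_t+\epsilon z-X'_t)\big].$$

With $y=x-X^{n,t}$ and $dm=\lambda\gamma\epsilon^{-2}e^{\beta u+\epsilon X^{n,t}_u}du$, the log-likelihood ratio is

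$$\mathcal L_n(x)=\epsilon\int_{-L}^Ly\,(dD-dm)-\int_{-L}^L(e^{\epsilon y}-1-\epsilon y)\,dm .$$

For finitely many convergent sequences of paths, the Poisson central limit theorem gives joint convergence to

$$\sqrt{\lambda\gamma}\int_{-L}^Ly\,dW-\frac{\lambda\gamma}2\int_{-L}^Ly^2du .$$

Up to a term independent of $x$, this is the exponent of (5) at strength $\lambda\gamma$.

Let $F$ be bounded and continuous, and let it vanish when $\sup_{[-L,L]}|x|$ is large. Restrict to a high-probability event on which $s_t$ and $\sup_{[-L,L]}|X^{n,t}|$ are bounded. Given the paths, the second moment of $e^{\mathcal L_n}$ is $\exp\int(e^{\epsilon y}-1)^2dm$, which is bounded on the support of $F$.

Hence $\mathcal Z_n(F)$ is approximated in $L^2$, uniformly in $n$, by an average over finitely many independent samples of $(z,X')$. Each such average converges in law, jointly for finitely many $F$ and with the fixed functions of $s$. So does $\mathcal Z_n(F)$.

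By asymptotic independence, $p$ contributes in the limit the positive factor $\mathbb E'p(s_t-X_t')$, which cancels in ratios. Tightness of the window posteriors removes the cutoff on $x$. ∎

## Appendix B: Stable and Gaussian limits

**Proof of Theorem 2.** We use the small-time attraction theorem [16]. As $v\downarrow0$, $Z_v$ has a nondegenerate limit law after some centering and norming if and only if (i) or (ii) holds.

Under the scales (6), $Z_\tau/\epsilon$ has Gaussian coefficient $\sigma_n^2$ and Lévy measure $\mu_n$ satisfying

$$\sigma_n^2+\int\min(1,y^2)\,\mu_n(dy)=1. \tag{B.1}$$

In case (i), $\mu_n(|y|>\rho)\to0$ for every $\rho>0$. In case (ii), Karamata's theorem gives $\mu_n(|y|>\rho)\to(1-a/2)\rho^{-a}$, with convergent proportions of the two signs. This limit carries all the mass in (B.1). The continuity theorem for infinitely divisible laws gives (S) with the stated limits, and Theorem 1 applies.

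Conversely, suppose that $\Pi_n$ converges. Then its mean measure converges. By (2), an increment between two continuity times has the law of the corresponding increment of $X^{n,t}$. By infinite divisibility, $(Z_\tau-\beta)/\epsilon$ converges in law, and (B.1) makes the limit nondegenerate.

Since $\Lambda$ is continuous and $\Lambda(0+)=\infty$, the scale $\tau$ runs through all small positive values. The attraction theorem gives (i) or (ii). ∎

**Proof of Theorem 3(b).** Fractional Brownian motion has spectral density

$$S(k)=\sigma^2\,\Gamma(2H+1)\sin(\pi H)\,|k|^{-2H-1}.$$

The Wiener smoother has transfer function $\gamma S/(1+\gamma S)$. Its gain at $k=0$ is one, so it is shift-equivariant. Its error is Gaussian and uncorrelated with every $\int\phi\,dY$ with $\int\phi=0$. The error is therefore independent of $Y^\circ$.

Thus $x_0$ is Gaussian under $\Pi^\gamma$, with variance

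$$\int\frac{dk}{2\pi}\,\frac{S(k)}{1+\gamma S(k)} .$$

Use $\int_0^\infty dk/(1+k^b)=\pi/(b\sin(\pi/b))$ and multiply by $\epsilon^2$ to obtain (8).

For a Lévy prior with $\sigma>0$, we have $\rho^2\Lambda(\rho)\to\sigma^2$. So (i) holds and $\epsilon^2\sim\sigma/\sqrt n$. The limiting variance $1/(2\sqrt\gamma)$ becomes $\sigma/(2\sqrt\alpha)$ in the original units. ∎

## Appendix C: Tails of the error

In cases (L) and (F), $X^*$ is self-similar up to a known drift, which can be subtracted from the data. Rescaling time shows that $x_0$ has, under $\mathbb E\Pi^\gamma$, the law of $\gamma^{-H/(2H+1)}\chi$. The limiting paths are almost surely continuous at $0$. Theorem 1 therefore gives

$$\big(s_t,(\tilde s_t-s_t)/\epsilon\big)\Longrightarrow\big(s_t,e^{-Hs_t/(2H+1)}\chi\big), \tag{C.1}$$

with $\chi$ independent of $s_t$. Constants below may depend on $B$.

**Upper bound and proof of Theorem 3(a).** Fix $r<2+a$ in case (L), or $r<2+4H$ in case (F). For small $\iota>0$, and $j\ge0$ with $\rho_j\equiv2^j\epsilon\le1$, put $w_j=\tau2^{-(2-\iota)j}$.

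In case (L), let $b_j$ be the mean slope of $Z$ after deleting jumps larger than $\rho_j$ in modulus. Then $|b_j|\le C+\Lambda(\epsilon)$, so $|b_j|w_j$ is bounded. Separating those jumps and applying Kolmogorov's inequality gives

$$\mathbb P\Big(\sup_{0\le v\le w_j}|s_{t+v}-s_t-b_jv|>\rho_j/2\Big)\le Cw_j\Lambda(\rho_j).$$

In case (F), take $b_j=0$. The corresponding bound is $Cw_j^{2H}/\rho_j^2$. For small $\iota$, both bounds are at most $C2^{-rj}$, using Potter's inequality in case (L).

Put $s^+=\max(s_t,-B-1)$, and define

$$e_j=\max\Big(\ln\frac{D[t,t+w_j]}{n\int_0^{w_j}e^{b_jv}dv},\ -B-1\Big).$$

Since $nw_j\rho_j^2=2^{\iota j}$, the Poisson Chernoff bound gives

$$\mathbb P(|e_j-s^+|>\rho_j)\le C2^{-rj}+2\exp(-2^{\iota j}/C)\le C'2^{-rj}.$$

We combine the scales by Lepski's method [17]. Take the smallest $j$ for which the intervals $[e_i-\rho_i,e_i+\rho_i]$, $i\ge j$, have a common point, and let $\hat e$ be such a point. If all intervals from some index $j$ onward contain $s^+$, then $|\hat e-s^+|\le2\rho_j$. Hence

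$$\mathbb P(|\hat e-s^+|>z\epsilon)\le Cz^{-r}\qquad(0<z\epsilon\le1).$$

By (2), the same bound holds for $\tilde s^+=\max(\tilde s_t,-B-1)$. When $|s_t|\le B$, we have $\min(1,|\tilde s_t-s_t|)\le|\tilde s^+-s^+|$. Thus, for all $z>0$,

$$\mathbb P\big(\min(1,|\tilde s_t-s_t|)>z\epsilon,\ |s_t|\le B\big)\le Cz^{-r}.$$

This gives uniform integrability for every $q<r$. Together with (C.1), it proves (a). ∎

**Lower bound and proof of Theorem 3(c).** Let $\epsilon\le\rho\le\min(1,B)/12$, and put

$$w=1/(n\rho^2)\le\tau,\qquad\mathcal J=\{y:3\rho<|y|\le6\rho\}.$$

Delete from $s$ the jumps in $(t-w,t+w)$ with size in $\mathcal J$. The remainder $s^\flat$ is independent of the deleted jumps, whose mean number is $2w\mu(\mathcal J)\le2$.

The path $s^\flat$ has the law of $s$ conditioned on having no such jump. That event has probability at least $e^{-2}$ and is independent of $s_{t-\tau}$. The oscillation of $s$ on $[t-\tau,t+\tau]$ tends to zero in probability. So for large $n$, with probability bounded below, $|s^\flat|\le B/2$ on this interval.

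Consider two scenarios: exactly one deleted jump, occurring before $t$, or exactly one, occurring after $t$. Each has the same probability, at least $e^{-2}w\mu(\mathcal J)$. Couple them with the same $s^\flat$, the same jump size, and reflected jump times.

On the event above, both values of $s_t$ lie in $[-B,B]$, and they differ by more than $3\rho$. The two log-rates differ by at most $6\rho$, on an interval of length at most $2w$. The Hellinger affinity of the two spike-train laws is therefore at least $e^{-Cnw\rho^2}=e^{-C}$.

For any randomized function of $D$, the two probabilities of missing $s_t$ by more than $\rho$ thus have a sum bounded below. Applied to $\tilde s_t$, this yields

$$\mathbb P\big(|\tilde s_t-s_t|\ge\rho,\ |s_t|\le B\big)\ge\frac{\mu(\mathcal J)}{Cn\rho^2}. \tag{C.2}$$

Take $\rho=z\epsilon$ with $z\ge1$. By (6) and regular variation, the right side converges to a positive multiple of $z^{-2-a}$. The portmanteau theorem and (C.1) give

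$$\mathbb P(|\chi|\ge z)\ge z^{-2-a}/C$$

for large $z$. Together with (a), this proves the tail and moment statements for $\chi$.

Since $\epsilon=n^{-1/(2+a)+o(1)}$, Eq. (7) now gives (9) for $q<2+a$. For $q\ge2+a$, a fixed small $\rho$ in (C.2) gives $m_q\ge1/(Cn)$. The matching upper bound follows from $m_q\le m_{q'}$ as $q'\uparrow2+a$. ∎

## References

[1] W. Bialek, C. G. Callan and S. P. Strong, *Phys. Rev. Lett.* **77** (1996) 4693.

[2] T. Mora and I. Nemenman, *Phys. Rev. Lett.* **123** (2019) 198101.

[3] A. Auconi, A. Codello, R. Burioni and G. Caldarelli, *Field Theory of Bayesian Rate Estimation*, arXiv:2509.06129.

[4] A. Kirichenko and H. van Zanten, *J. Mach. Learn. Res.* **16** (2015) 2909; E. Dolera, S. Favaro and M. Giordano, arXiv:2608.11130.

[5] M. Nussbaum, *Ann. Statist.* **24** (1996) 2399; L. D. Brown and C.-H. Zhang, *Ann. Statist.* **26** (1998) 279; K. Ray and J. Schmidt-Hieber, arXiv:1608.01824.

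[6] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory* (Springer, 1981); Yu. A. Kutoyants, *Statistical Inference for Spatial Poisson Processes* (Springer, 1998).

[7] U. S. Kamilov, P. Pad, A. Amini and M. Unser, *IEEE Trans. Signal Process.* **61** (2013) 137.

[8] F. Aurzada and S. Dereich, *Found. Comput. Math.* **9** (2009) 359.

[9] J. M. C. Clark, D. L. Ocone and C. Coumarbatch, *Math. Control Signals Systems* **12** (1999) 346; R. van Handel, *Ann. Appl. Probab.* **19** (2009) 1172.

[10] A. Montanari, *Eur. Trans. Telecommun.* **19** (2008) 385.

[11] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. (Springer, 2003), Ch. VII.

[12] E. J. G. Pitman, *Biometrika* **30** (1939) 391.

[13] W. E. Pruitt, *Ann. Probab.* **9** (1981) 948.

[14] J. Bec and K. Khanin, *Phys. Rep.* **447** (2007) 1.

[15] D. Blackwell and L. Dubins, *Ann. Math. Statist.* **33** (1962) 882.

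[16] R. A. Doney and R. A. Maller, *J. Theoret. Probab.* **15** (2002) 751; R. Maller and D. M. Mason, *Acta Sci. Math. (Szeged)* **74** (2008) 315.

[17] O. V. Lepskii, *Theory Probab. Appl.* **35** (1990) 454; A. Goldenshluger and A. Nemirovski, *Math. Methods Statist.* **6** (1997) 135.
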